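# Consensus-Based Optimization on Hypersurfaces: Lower Bounds and the Sharp Mean-Field Constant on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic Consensus-Based Optimization on a compact hypersurface of $\mathbb R^d$ approaches its mean-field limit at the mean-square rate $N^{-1}$, and the constant has been asserted to grow at most linearly in $d$. We show that this is false. Fix the drift $\lambda$, the noise $\sigma$, the weight parameter $\alpha$, the horizon $T$ and a Lipschitz bound for the cost. For large $d$, on every closed hypersurface with reach bounded below and diameter bounded above, some initial distribution requires at least $c\,e^{\sigma^2dT/2}$ particles to reach a fixed accuracy. On the sphere we prove a matching upper bound: the error is at most $CN^{-1}\min\{e^{\sigma^2dT/2},1/\mathrm{Var}(\rho_0)\}$, with $C$ independent of $d$, and both terms of the minimum are sharp. For weak noise, $0<\sigma^2(d-1)<2\lambda$, we show that the mean-field limit fails to be uniform in time for some smooth positive initial density, on every closed hypersurface and for every Lipschitz cost.

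## 1 Introduction

Consensus-Based Optimization (CBO), introduced in Refs. [3, 4], is a derivative-free method in which particles are attracted to a weighted average of their positions and are perturbed by a noise proportional to their distance from that average. Many of its convergence guarantees are proved for the mean-field equation and then transferred to the particles [2, 6]. The constant in the mean-field approximation therefore decides how many particles these guarantees require.

Fornasier, Huang, Pareschi and Sünnen [1] obtained a quantitative approximation for the minimization of a cost $\mathcal E$ over a hypersurface $\Gamma\subset\mathbb R^d$. Throughout this paper $\Gamma$ is smooth, connected, compact and without boundary, and $d\ge2$. Let $\gamma$ be its signed distance function, $\nu=\nabla\gamma$ the outward normal and $P=I-\nu\nu^T$. Given $\lambda,\sigma,\alpha>0$, the particles solve

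$$
dV^i_t=-\lambda P(V^i_t)(V^i_t-m^N_t)\,dt+\sigma|V^i_t-m^N_t|P(V^i_t)\,dB^i_t-\frac{\sigma^2}{2}|V^i_t-m^N_t|^2\Delta\gamma(V^i_t)\nu(V^i_t)\,dt \tag{1.1}
$$

for $i=1,\dots,N$. The $B^i$ are independent Brownian motions in $\mathbb R^d$, and the $V^i_0$ are i.i.d. with law $\rho_0\in\mathcal P(\Gamma)$. The consensus point is $m_t^N=m(\rho^N_t)$, where

$$
\rho^N_t=\frac1N\sum_{i=1}^N\delta_{V^i_t},\qquad m(\mu)=\frac{\int v\,e^{-\alpha\mathcal E(v)}\,d\mu(v)}{\int e^{-\alpha\mathcal E(v)}\,d\mu(v)}. \tag{1.2}
$$

The mean-field particles $\overline V{}^i_t$ solve (1.1) with the same initial data and Brownian motions, but with $m^N_t$ replaced by $m_t=m(\rho_t)$, where $\rho_t=\mathrm{law}(\overline V{}^i_t)$. For Lipschitz $\mathcal E$, both systems have unique strong solutions, which remain on $\Gamma$ [1, Theorems 2.1 and 2.2]. Moreover, by [1, Theorem 3.1],

$$
\mathrm{err}_N(t):=\mathbb E|V^1_t-\overline V{}^1_t|^2\le CT(1+CTe^{CT})\,N^{-1},\qquad 0\le t\le T, \tag{1.3}
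$$

with $C$ independent of $N$, $T$ and $\rho_0$.

In [1, Remark 3.2] it is concluded that (1.3) is free from the curse of dimensionality, and in [2, Section 1.3] the factor multiplying $N^{-1}$ on the sphere is said to be at most linear in $d$. However, $C$ depends on $d$ and also appears in the exponent. We ask whether the resulting growth in $d$ and $T$ belongs to the dynamics or only to the proof. The relevant parameter is

$$\kappa:=\sigma^2(d-1).$$

Our first result, Theorem 2.1, shows that the growth in $d$ is real. Fix $\lambda,\sigma,\alpha,T$, a Lipschitz bound for $\mathcal E$, a lower bound for the reach of $\Gamma$ and an upper bound for its diameter. For large $d$ there is an initial law for which $\mathrm{err}_N(T)\ge c$ whenever $N\le c\,e^{\kappa T/2}$, with $c>0$ independent of $d$. The bound already holds for the law of one particle, so no other coupling can avoid it.

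The mechanism is as follows. Put mass $1-\varepsilon$ at one point and mass $\varepsilon$ at another. The small mass shifts the consensus point by about $\varepsilon$. This switches on the noise of the large mass, which then spreads over a distance $\varepsilon e^{\kappa t/2}$. A sample of $N\ll1/\varepsilon$ particles is likely to miss the small mass, and in that case it never moves. The difficulty is to obtain the exact rate although the consensus point itself is moving. We do so by testing the distance between two independent particles against positive definite kernels, for which the contribution of the consensus point has a sign.

Our second result shows that nothing worse can happen on the sphere. For $\Gamma=\mathbb S^{d-1}$ and every $\rho_0$,

$$
\sup_{t\le T}\mathrm{err}_N(t)\le\frac CN\min\Big\{e^{\kappa T/2},\frac1{\mathrm{Var}(\rho_0)}\Big\}, \tag{1.4}
$$

where $C$ depends only on upper bounds for $(\lambda+\sigma^2)T$ and for the Lipschitz constant of $\alpha\mathcal E$ (Theorem 3.1). Both terms are sharp up to constant factors (Theorem 3.2). Thus, at fixed parameters, the worst-case constant has exact order $e^{\sigma^2dT/2}$. For data whose variance is bounded below, such as the uniform distribution, it is independent of $d$. For comparison, when $\lambda T$ and the Lipschitz constant of $\alpha\mathcal E$ are bounded and $\kappa<2\lambda$, the constant is bounded in $d$ for all data. This weak-noise regime contains the one used for the convergence theorem of Ref. [2], which our lower bound does not affect.

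Our third result, Theorem 4.1, shows that in the regime $\kappa<2\lambda$ the dependence on $T$ cannot be removed. For every $\Gamma$, every Lipschitz $\mathcal E$ and every $\alpha$, there is a smooth positive initial density for which $\liminf_{t\to\infty}\mathrm{err}_N(t)$ is bounded away from zero, uniformly in $N\ge2$. The reason is topological.

Let us relate these results to earlier work. In Euclidean space, finite-time estimates were proved in Ref. [7]. Gerber, Hoffmann, Kim and Vaes [8] obtained the rate $N^{-1}$ uniformly in time for bounded Lipschitz costs and sufficiently small noise; see Refs. [9, 10] for variants of the model. Theorem 4.1 shows that the theorem of Ref. [8] does not extend to any closed hypersurface. For the noiseless, unweighted model on the sphere, Chen, Lin and Parmaksiz [11] proved a uniform-in-time estimate for $L^p$ densities, $p>1$, with nonzero mean. They also observed that the instability of the uniform distribution prevents uniformity over all data. Our argument requires no symmetry of $\Gamma$ or $\mathcal E$.

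That isotropic noise repels a particle from a frozen consensus point in high dimension was pointed out in Ref. [5]. Exponential sample sizes are also familiar from the collapse of importance weights [12], but that effect is unrelated to ours, which occurs even for constant $\mathcal E$. We know of no earlier lower bound on the dimension dependence of (1.3), and of no dimension-free upper bound at fixed isotropic noise.

We borrow several tools. These are the synchronous coupling [13], the comparison of the weighted mean with the ordinary mean from Ref. [8], Schoenberg's positive definite kernels [14], and a maximum principle argument of Bony's type [15]. The degree argument is in the spirit of the obstruction to global stabilization in Ref. [16].

Section 2 contains the lower bound, Section 3 the sharp estimate on the sphere, and Section 4 the large time result. Elementary estimates for the consensus point are proved in the Appendix.

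## 2 Lower bound on general hypersurfaces

To compare different dimensions we need uniform bounds on the geometry and on the cost.

**Assumption 2.1.** There are $R\ge2$ and $\ell\ge0$ such that, for all $x,y\in\Gamma$,

1. $|(y-x)\cdot\nu(x)|\le\frac12|y-x|^2$ and $|y-x|\le R$;
2. $\alpha|\mathcal E(x)-\mathcal E(y)|\le\ell|x-y|$.

The first inequality says that $\Gamma$ has reach at least one. It places the principal curvatures in $[-1,1]$, so that $|\Delta\gamma|\le d-1$ on $\Gamma$. Any $\Gamma$ satisfies it after a dilation, and (1.1) commutes with dilations when $\mathcal E$ is rescaled accordingly.

**Example 2.1.** In every dimension, the unit sphere satisfies the first condition with $R=2$. For $d\ge3$, the torus with radii $2$ and $1$ satisfies it with $R=6$.

Assumption 2.1 is in force for the rest of the paper. In this section $c,C>0$ denote constants that depend only on $R$ and $\ell$ and may change from line to line.

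### 2.1 Basic estimates

Let $b(\mu)=\int v\,d\mu$ and $\mathrm{Var}(\mu)=\int|v-b(\mu)|^2d\mu$. We abbreviate
$$b_t=b(\rho_t),\qquad w(t)=\mathrm{Var}(\rho_t).$$

**Lemma 2.1.** *Let $X,Y$ be $\Gamma$-valued random variables with laws $\mu,\mu'$, and let $\mu^N$ be the empirical measure of $N$ independent copies of $X$. Then*

(a) $|m(\mu)-m(\mu')|\le C\,\mathbb E|X-Y|$;

(b) $|m(\mu)-b(\mu)|\le C\,\mathrm{Var}(\mu)$ *and* $\mathbb E|X-m(\mu)|^2\le C\,\mathrm{Var}(\mu)$;

(c) $|(m-b)(\mu)-(m-b)(\mu')|^2\le C\,(\mathrm{Var}(\mu)+\mathrm{Var}(\mu'))\,\mathbb E|X-Y|^2$;

(d) $\mathbb E|m(\mu^N)-m(\mu)|^2\le C\,\mathrm{Var}(\mu)/N$.

Estimates of this kind are known, and (c) is inequality (2.7) of Ref. [8]. The proof in the Appendix shows that $C$ does not depend on $d$.

For a consensus point $m$ in the convex hull of $\Gamma$, the generator of one particle is

$$
\mathcal L_m\varphi(v)=-\lambda\nabla_\Gamma\varphi(v)\cdot(v-m)+\frac{\sigma^2}2|v-m|^2\Delta_\Gamma\varphi(v),
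$$

where $\nabla_\Gamma\varphi=P\nabla\varphi$ and $\Delta_\Gamma\varphi=P:\nabla^2\varphi-\Delta\gamma\,\nu\cdot\nabla\varphi$. For functions of $(x,y)\in\Gamma^2$ we put $\mathcal A_m=\mathcal L^x_m+\mathcal L^y_m$.

**Lemma 2.2.** *Let $D=|x-y|^2$, $a=|x-m|^2$ and $a'=|y-m|^2$. Then*

$$
\big|\mathcal A_mD-\kappa(a+a')+2\lambda D\big|\le\frac\kappa2(a+a')D+\lambda(\sqrt a+\sqrt{a'})D, \tag{2.1}
$$

$$
\mathcal L^x_mD\le C(\kappa+\lambda)(a+D). \tag{2.2}
$$

*Moreover, every mean-field solution satisfies*

$$
|w'(t)|\le C(\kappa+\lambda)\,w(t). \tag{2.3}
$$

*Proof.* In the variable $x$ we have $\nabla_\Gamma D=2P(x)(x-y)$ and $\Delta_\Gamma D=2(d-1)-2\Delta\gamma(x)\,\nu(x)\cdot(x-y)$. Assumption 2.1 gives
$$
|\Delta_\Gamma D-2(d-1)|\le(d-1)D,\qquad |\nabla_\Gamma D\cdot(x-m)-2(x-y)\cdot(x-m)|\le\sqrt a\,D .
$$
This proves (2.2). Adding the corresponding estimates in $y$ proves (2.1). Finally, evaluate (2.1) at two independent mean-field particles. Then $\mathbb ED=2w$, and $\mathbb Ea=\mathbb Ea'\le Cw$ by Lemma 2.1(b), which gives (2.3). ∎

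### 2.2 Escape from consensus

**Assumption 2.2.** The parameters satisfy $\sigma^2(d-9)\ge4(1+R)\lambda$.

For fixed $\lambda,\sigma,R$ this holds in all large dimensions. We set

$$
\kappa_1=\kappa-4\sigma^2,\qquad \Lambda=\frac{\kappa_1}{2}-(1+R)\lambda=\frac{\sigma^2(d-5)}2-(1+R)\lambda .
$$

Assumption 2.2 implies $\kappa/2\le2\Lambda\le\kappa_1\le\kappa$ and $2(1+R)\lambda\le\kappa/2$.

The next lemma is the key to both the lower and the upper bound. It requires information on the consensus point only during one short time interval.

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $s\ge0$, $h>0$ and $\delta\in(0,1]$. Suppose that $\mathrm{dist}(m_u,\Gamma)\ge h$ for all $u\in[s,s+\delta/\kappa]$. Then*

$$
w(t)\ge c\,\delta^2\min\{1,h^2e^{2\Lambda(t-s)}\}\qquad\text{for all }t\ge s+\delta/\kappa .
$$

*Proof.* Let $X_u,X'_u$ be independent mean-field particles. We evaluate $D,a,a'$ at $(x,y,m)=(X_u,X'_u,m_u)$. For $\theta>0$ define
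$$
f_\theta(D)=\frac D{D+\theta},\qquad\Phi_u(\theta)=\mathbb Ef_\theta(|X_u-X'_u|^2).
$$
Writing $f=f_\theta$, we have $f'=\theta/(D+\theta)^2$ and
$$
Df'\le f,\qquad D^2f'\le\theta,\qquad -2f'\le Df''\le0 .
$$
Since $|\nabla_\Gamma D|^2\le4D$ in each variable, the chain rule gives $\mathcal A_mf\ge f'\,[\mathcal A_mD-4\sigma^2(a+a')]$. By (2.1), together with $a,a'\le R^2$ and $\kappa/2\le\kappa_1$,

$$
\mathcal A_mf\ge\kappa_1(1-D)(a+a')f'-2(1+R)\lambda Df'. \tag{2.4}
$$

• *Step 1: The particles separate to distance $h$.* Let $s'=s+\delta/\kappa$, $u\in[s,s']$ and $\theta\le\min\{h^2,1/(32R^2)\}$. Then $a+a'\ge2\theta$. The first term on the right of (2.4) is at least $\kappa/8$ if $D\le\theta$, nonnegative if $D\le1$, and at least $-2R^2\kappa\theta\ge-\kappa/16$ if $D>1$. The second term is at least $-\kappa f/2$. Since $\mathbf 1_{\{D\le\theta\}}\ge1-2f$, we obtain $\partial_u\Phi_u(\theta)\ge\kappa(\frac1{16}-\Phi_u(\theta))$. Hence

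$$
\Phi_{s'}(\theta)\ge\frac{1-e^{-\delta}}{16}\ge\frac\delta{32}. \tag{2.5}
$$

• *Step 2: The consensus point contributes with a sign.* Now let $u\ge0$ and $\theta>0$ be arbitrary. The function $k(D)=f'(D)/(1+D)$ is a positive multiple of a product of functions $(D+\beta)^{-1}=\int_0^\infty e^{-\beta p}e^{-pD}dp$. It is therefore a positive mixture of the functions $e^{-pD}$. If $Z$ is a centered Gaussian vector with covariance $2pI$, then $e^{-p|x-y|^2}=\mathbb E_Ze^{iZ\cdot(x-y)}$. As $X_u,X_u'$ are i.i.d. and $m_u$ is deterministic,
$$
\mathbb E\big[e^{-pD}(X_u-m_u)\cdot(X'_u-m_u)\big]=\mathbb E_Z\Big|\mathbb E_X\big[e^{iZ\cdot X_u}(X_u-m_u)\big]\Big|^2\ge0 .
$$
The identity $a+a'=D+2(X_u-m_u)\cdot(X'_u-m_u)$ now yields
$$\mathbb E[(a+a')k]\ge\mathbb E[Dk].$$
Using $(1+D)^{-1}-D^2\le1-D\le(1+D)^{-1}$ and $D^2f'\le\theta$, we deduce
$$
\mathbb E[(1-D)(a+a')f']\ge\mathbb E[Dk]-2R^2\theta\ge\mathbb E[Df']-(1+2R^2)\theta .
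$$
Inserting this in (2.4) gives

$$
\partial_u\Phi_u(\theta)\ge2\Lambda\,\mathbb E[Df']-(1+2R^2)\kappa\theta . \tag{2.6}
$$

• *Step 3: Amplification.* Since $\theta\,\partial_\theta f_\theta=-Df_\theta'$, the first term of (2.6) cancels along the curve $\theta_u=\theta e^{-2\Lambda(t-u)}$. Thus $\frac d{du}\Phi_u(\theta_u)\ge-(1+2R^2)\kappa\theta_u$. Integrating over $[s',t]$ and using $\kappa\le4\Lambda$ and $R\ge2$, we find
$$
\Phi_t(\theta)\ge\Phi_{s'}\big(\theta e^{-2\Lambda(t-s')}\big)-5R^2\theta .
$$
Choose $\theta=\min\{h^2e^{2\Lambda(t-s')},\delta/(320R^2)\}$. Then (2.5) applies and gives $\Phi_t(\theta)\ge\delta/64$. On the other hand, $\Phi_t(\theta)\le\mathbb ED/\theta=2w(t)/\theta$. Hence $w(t)\ge\delta\theta/128$, and the claim follows because $2\Lambda(s'-s)\le1$. ∎

### 2.3 Exponentially many particles are necessary

We write $W_2$ for the quadratic Wasserstein distance, so that $\mathrm{err}_N(t)\ge W_2^2(\mathrm{law}(V^1_t),\rho_t)$.

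**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. There is $c_*\in(0,\frac12]$, depending only on $R$ and $\ell$, with the following property. For every $\varepsilon\in(0,c_*]$ there exists $\rho_0\in\mathcal P(\Gamma)$ with $\mathrm{Var}(\rho_0)\ge\varepsilon$ such that*

$$
W_2^2\big(\mathrm{law}(V^1_t),\rho_t\big)\ge c_*\qquad\text{whenever }N\le\frac{c_*}\varepsilon\text{ and }t\ge\frac1\Lambda\log\frac1\varepsilon .
$$

*In particular, for every $T>0$ there is $\rho_0$ such that $\mathrm{err}_N(T)\ge c_*$ for all*
$$
N\le c_*\exp\Big(\frac{\sigma^2(d-5)T}{2}-(1+R)\lambda T\Big).
$$

*Proof.* Fix $x\in\Gamma$. The inward normal ray from $x$ meets $\Gamma$ again at a point $y=x-L\nu(x)$, and $2\le L\le R$ by Assumption 2.1. For $\varepsilon\le\frac12$ let
$$\rho_0=(1-\varepsilon)\delta_x+\varepsilon\delta_y .$$
Then $\mathrm{Var}(\rho_0)=\varepsilon(1-\varepsilon)L^2\ge\varepsilon$, and $m_0=x-h_0\nu(x)$ with $c\varepsilon\le h_0\le C\varepsilon$. We take $\varepsilon$ so small that $h_0\le1$. For all $z\in\Gamma$,
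$$
|z-m_0|^2=|z-x|^2+2h_0(z-x)\cdot\nu(x)+h_0^2\ge h_0^2,
$$
so $\mathrm{dist}(m_0,\Gamma)=h_0$.

For $z\in\{x,y\}$ put $g_z(t)=\mathbb E[\,|\overline V{}^1_t-z|^2\mid\overline V{}^1_0=z]$. By (2.2) and $\lambda\le\kappa$,
$$g_z'\le C\kappa\,(g_z+|m_t-z|^2).$$
Hence $g_y(t)\le C\kappa t$. Lemma 2.1(a) with $\mu'=\delta_x$ gives $|m_t-x|\le C(\sqrt{g_x}+\varepsilon)$, so Gronwall's inequality yields $g_x(t)\le C\varepsilon^2\kappa t$ for $\kappa t\le1$. A second use of Lemma 2.1(a) gives
$$
|m_t-m_0|\le C\big(\sqrt{g_x(t)}+\varepsilon\sqrt{g_y(t)}\big)\le C\varepsilon\sqrt{\kappa t},\qquad\kappa t\le1 .
$$
Consequently there is $\delta=\delta(R,\ell)\in(0,1]$ such that $\mathrm{dist}(m_t,\Gamma)\ge h_0/2$ on $[0,\delta/\kappa]$.

Let $t\ge\Lambda^{-1}\log(1/\varepsilon)$. Then $\kappa t\ge2\log2>1$, and Lemma 2.3 gives $w(t)\ge c_1$ for some $c_1=c_1(R,\ell)>0$. In particular $W_2^2(\rho_t,\delta_x)\ge c_1$.

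With probability at least $1-N\varepsilon$ all particles of (1.1) start at $x$, and by uniqueness they then stay there. Thus $W_2^2(\mathrm{law}(V^1_t),\delta_x)\le R^2N\varepsilon$. If $N\varepsilon\le c_1/(4R^2)$, the triangle inequality gives $W_2^2(\mathrm{law}(V^1_t),\rho_t)\ge c_1/4$. This proves the first assertion for small enough $c_*$. For the second, take $\varepsilon=e^{-\Lambda T}$; if this exceeds $c_*$, the range of $N$ is empty. ∎

**Remark 2.1.** The atoms are not essential. By Lemma 2.1(a), Itô's isometry and Gronwall's inequality, both $\rho_T$ and $\mathrm{law}(V_T^1)$ depend continuously on $\rho_0$ in $W_2$. The last assertion involves only finitely many $N$. It therefore holds for a smooth positive density as well, with the lower bound $c_*/2$.

## 3 Sharp mean-field estimate on the sphere

In this section $\Gamma=\mathbb S^{d-1}$, $R=2$, and $M$ is a number such that
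$$(\lambda+\sigma^2)T\le M.$$
The constants $c,C$ now depend only on $\ell$ and $M$. If $\kappa T\ge12M$, then Assumption 2.2 holds. Moreover, $0\le(\kappa-2\Lambda)T\le6M$.

On the sphere, a positive variance pushes the consensus point away from $\Gamma$. Hence Lemma 2.3 applies to every solution.

**Lemma 3.1.** *Every mean-field solution satisfies $\mathrm{dist}(m_t,\mathbb S^{d-1})\ge c\,w(t)$. If $\kappa T\ge12M$, there is $c_0=c_0(\ell,M)\in(0,1]$ such that*

$$
w(t)\ge c_0\min\{1,w(s)^2e^{\kappa(t-s)}\},\qquad0\le s\le t\le T. \tag{3.1}
$$

*Proof.* The number $1-|m_t|^2$ is the mean of $|v-m_t|^2$ under the probability measure proportional to $e^{-\alpha\mathcal E}\rho_t$. Hence $2(1-|m_t|)\ge1-|m_t|^2\ge e^{-2\ell}w(t)$.

By (2.3), $w(t)\ge c\,w(s)$ for $s\le t\le s+1/\kappa$. Since $w\le1$, this proves (3.1) for such $t$. For larger $t$ and $w(s)>0$, apply Lemma 2.3 with $\delta=1$ and $h=c\,w(s)$. ∎

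Let $\overline\rho{}^N_t$ be the empirical measure of the $\overline V{}^i_t$. Omitting the time index, we write
$$
D_i=|V^i-\overline V{}^i|^2,\qquad\mathcal D=\frac1N\sum_iD_i,\qquad r_i=|V^i-m^N|,\qquad\bar r_i=|\overline V{}^i-m|,
$$
$$
\delta m=m^N-m,\qquad\xi=m(\overline\rho{}^N)-m .
$$
By exchangeability $\mathbb E\mathcal D_t=\mathrm{err}_N(t)$. Lemma 2.1 gives

$$
|\delta m|^2\le C(\mathcal D+|\xi|^2),\qquad\mathbb E|\xi_t|^2\le C\,w(t)/N. \tag{3.2}
$$

By the *drift* of an Itô process we mean the coefficient of $dt$. All stochastic integrals below have bounded integrands and are martingales.

**Lemma 3.2.** *The drift of $\mathcal D$ is at most*

$$
\frac\kappa N\sum_i\Big((r_i-\bar r_i)^2-\frac12\bar r_i^2D_i\Big)+C(\lambda+\sigma^2)(\mathcal D+|\xi|^2). \tag{3.3}
$$

*Proof.* We omit the index $i$. On the sphere, (1.1) reads
$$dV=\lambda P(V)m^Ndt+\sigma rP(V)\,dB-\tfrac\kappa2r^2V\,dt.$$
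Let $p=V\cdot\overline V=1-D/2$. Since $\mathrm{tr}(P(V)P(\overline V))=(d-1)-(1-p^2)$, Itô's formula shows that the drift of $D=2-2p$ equals
$$
\kappa(r-\bar r)^2-\frac\kappa2(r^2+\bar r^2)D+2\sigma^2r\bar r(1-p^2)+2\lambda(V-\overline V)\cdot\big(P(V)m^N-P(\overline V)m\big).
$$
The third term is at most $8\sigma^2D$. The fourth is at most $2\lambda\sqrt D\,(|\delta m|+2\sqrt D)$. We conclude by averaging over $i$ and using (3.2). ∎

**Theorem 3.1.** *Let $\Gamma=\mathbb S^{d-1}$, let $\alpha\mathcal E$ be $\ell$-Lipschitz on $\Gamma$, and let $(\lambda+\sigma^2)T\le M$. There is $C=C(\ell,M)$ such that, for all $d\ge2$, $N\ge1$ and $\rho_0\in\mathcal P(\mathbb S^{d-1})$,*

$$
\sup_{0\le t\le T}\mathbb E|V^1_t-\overline V{}^1_t|^2\le\frac CN\min\Big\{e^{\sigma^2(d-1)T/2},\frac1{\mathrm{Var}(\rho_0)}\Big\}.
$$

*Proof.* We show that the error grows only until the mean-field solution has left the neighborhood of consensus. Shortly afterwards the coupling becomes contractive.

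• *Step 1: Short intervals.* Since $(r_i-\bar r_i)^2\le2D_i+2|\delta m|^2$, estimates (3.2) and (3.3) and Gronwall's inequality give

$$
\mathrm{err}_N(t)+N^{-1}\le Ce^{C\kappa(t-s)}\big(\mathrm{err}_N(s)+N^{-1}\big),\qquad0\le s\le t\le T. \tag{3.4}
$$

The minimum in the theorem is at least one, and $\mathrm{err}_N\le4$. We may therefore assume that
$$N\ge4/\eta,\qquad\kappa T\ge S,$$
where $\eta=\eta(\ell,M)\in(0,1)$ will be chosen small and then $S=S(\ell,M)\ge12M$ large. Note that $\lambda+\sigma^2\le\kappa M/S$.

• *Step 2: Near consensus.* Let $t_*$ be the first time in $[0,T]$ at which $w\ge c_0/2$, and let $t_*=T$ if there is none. We claim that

$$
w(s)\le e^{-\kappa(t-s)/2},\qquad0\le s\le t\le t_*. \tag{3.5}
$$

This is trivial if $t_*=0$. Otherwise $w(t)<c_0$ for $t\le t_*$, and it follows from (3.1). In particular,

$$
\kappa\int_0^{t_*}w(s)\,ds\le2,\qquad e^{\kappa t_*/2}\le\min\{e^{\kappa T/2},1/w(0)\}. \tag{3.6}
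$$

Put $\delta b=b(\rho^N)-b(\overline\rho{}^N)$. Then
$$
\frac1N\sum_i(r_i-\bar r_i)^2\le\frac1N\sum_i|V^i-\overline V{}^i-\delta m|^2=\mathcal D-|\delta b|^2+|\delta m-\delta b|^2,
$$
and $\delta m-\delta b=(m-b)(\rho^N)-(m-b)(\overline\rho{}^N)+\xi$.

Let $\zeta=\frac1N\sum_i|\overline V{}^i-b_t|^2-w$. It is an average of centered i.i.d. variables, and $\mathbb E\zeta^2\le4w/N$. We have $\mathrm{Var}(\overline\rho{}^N)\le w+\zeta$ and $\mathrm{Var}(\rho^N)\le2\mathrm{Var}(\overline\rho{}^N)+2\mathcal D$. Lemma 2.1(c) and Young's inequality give
$$
|\delta m-\delta b|^2\le C\big(w\mathcal D+\mathcal D^2+\zeta^2+|\xi|^2\big).
$$
Hence, for some $C_1=C_1(\ell,M)$, the drift of $\mathcal D$ is at most
$$
\kappa(\mathcal D+C_1\mathcal D^2)+C(\kappa w+\lambda+\sigma^2)\mathcal D+C\kappa(\zeta^2+|\xi|^2).
$$

To absorb the quadratic term, let $\phi(x)=x/(1+C_1x)$. This function is increasing and concave, and
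$$
(x+C_1x^2)\phi'(x)=\phi(x),\qquad x\phi'(x)\le\phi(x),\qquad\phi'\le1 .
$$
Itô's formula therefore yields
$$
\frac d{dt}\mathbb E\phi(\mathcal D_t)\le\big(\kappa+C(\kappa w+\lambda+\sigma^2)\big)\,\mathbb E\phi(\mathcal D_t)+\frac{C\kappa w}N .
$$
Since $\mathcal D\le4$, we have $\mathcal D\le(1+4C_1)\phi(\mathcal D)$. Gronwall's inequality, (3.6) and (3.5) give, for $t\le t_*$,

$$
\mathrm{err}_N(t)\le\frac CN\int_0^t\kappa\,w(s)e^{\kappa(t-s)}ds\le\frac CN\int_0^t\kappa\,e^{\kappa(t-s)/2}ds\le\frac CNe^{\kappa t_*/2}. \tag{3.7}
$$

By (3.6), this proves the theorem if $t_*=T$. From now on let $t_*<T$.

• *Step 3: The mean-field law spreads out.* Define
$$\Sigma(\mu)=\int vv^Td\mu,\qquad G(\mu)=\|\Sigma(\mu)\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $\Sigma(\mu)$ is positive semidefinite with trace one, $G(\mu)\le\|\Sigma(\mu)\|_{\rm op}$. For every unit vector $p$,

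$$
\int(v\cdot p)^2d\mu\le\sqrt{G(\mu)},\qquad\text{and hence}\qquad|m(\mu)|^2\le C\sqrt{G(\mu)} . \tag{3.8}
$$

The identity $\Delta_\Gamma(v\cdot p)^2=2-2d\,(v\cdot p)^2$ gives

$$
\mathcal L_m(v\cdot p)^2\le4(\lambda+\sigma^2)-\kappa|v-m|^2(v\cdot p)^2 . \tag{3.9}
$$

For $t\in[t_*,T]$, Lemma 3.1 gives $w(t)\ge c_0^3/4$, and so $|v-m_t|\ge c$ for all $v\in\mathbb S^{d-1}$. Integrating (3.9), we obtain
$$
G(\rho_t)\le\|\Sigma(\rho_t)\|_{\rm op}\le e^{-c\kappa(t-t_*)}+C/S .
$$
For $S$ large, there is thus $A=A(\eta,\ell,M)$ such that

$$
G(\rho_t)\le\eta/16\qquad\text{for }t_1:=t_*+A/\kappa\le t\le T. \tag{3.10}
$$

By (3.4), the bound $\mathrm{err}_N(t)\le Ce^{\kappa t_*/2}/N$ extends to $t\le\min\{t_1,T\}$. It remains to show, when $t_1<T$, that

$$
\mathrm{err}_N(t)\le C\big(\mathrm{err}_N(t_1)+N^{-1}\big),\qquad t_1\le t\le T. \tag{3.11}
$$

• *Step 4: Contraction.* Let $G_t=G(\rho^N_t)$ and $\tau=\inf\{t\ge t_1:G_t\ge\eta\}$. Consider times $t\in[t_1,T]$ with $t<\tau$. For small $\eta$, (3.8) and (3.10) give
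$$|m^N|^2,\ |m|^2\le C\sqrt\eta\le\tfrac14 .$$
Thus $r_i,\bar r_i\ge\frac12$, and
$$
|r_i-\bar r_i|\le|r_i^2-\bar r_i^2|=\big|-2V^i\cdot\delta m-2(V^i-\overline V{}^i)\cdot m+\delta m\cdot(m^N+m)\big| .
$$
We square, average over $i$, and apply (3.8) to $\rho^N$ in the direction of $\delta m$. With (3.2) this gives
$$
\frac1N\sum_i(r_i-\bar r_i)^2\le C\sqrt\eta\,(\mathcal D+|\xi|^2).
$$
By (3.3), the drift of $\mathcal D$ is at most
$$-\tfrac\kappa8\mathcal D+C\kappa(\sqrt\eta+1/S)(\mathcal D+|\xi|^2),$$
with $C$ independent of $\eta$ and $S$. Fix $\eta$ small and then $S$ large, so that this is at most $-\frac\kappa{16}\mathcal D+\kappa|\xi|^2$. Applying Itô's formula to $e^{\kappa t/16}\mathcal D_t$ stopped at $\tau$, we find

$$
\mathbb E[\mathcal D_t;\tau>t]\le\mathrm{err}_N(t_1)+\int_{t_1}^t\kappa e^{-\kappa(t-s)/16}\,\mathbb E|\xi_s|^2ds\le\mathrm{err}_N(t_1)+\frac CN . \tag{3.12}
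$$

• *Step 5: The particles remain spread out.* We have $\|\Sigma(\rho^N)-\Sigma(\overline\rho{}^N)\|_F^2\le4\mathcal D$ and $\mathbb E\|\Sigma(\overline\rho{}^N)-\Sigma(\rho)\|_F^2\le1/N$. By (3.10) and Chebyshev's inequality,

$$
\mathbb P(G_{t_1}>\eta/2)\le C\big(\mathrm{err}_N(t_1)+N^{-1}\big). \tag{3.13}
$$

Next, write $G_t=N^{-1}+N^{-2}\sum_{i\ne j}(V^i_t\cdot V^j_t)^2$. We apply (3.9) in each of the two variables and use $r_i\ge\frac12$. Before $\tau$, the drift of $G$ is at most
$$8(\lambda+\sigma^2)-\tfrac\kappa2(G-N^{-1}).$$
Since $N\ge4/\eta$, this is nonpositive whenever $G\ge\eta/2$, provided that $S\ge64M/\eta$.

Let $Q$ be the martingale part of $G$, with $Q_{t_1}=0$. The tangential gradient of $G$ in each particle has norm at most $4/N$, so $\langle Q\rangle_T\le64\sigma^2T/N\le64M/N$. Suppose that $G_{t_1}\le\eta/2$ and $\tau\le T$. Between the last visit of $G$ to $\eta/2$ before $\tau$ and the time $\tau$, the martingale $Q$ increases by at least $\eta/2$. Hence $\sup_{[t_1,T]}|Q|\ge\eta/4$, which has probability at most $C/N$ by Doob's inequality.

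Together with (3.13), this gives $\mathbb P(\tau\le T)\le C(\mathrm{err}_N(t_1)+N^{-1})$. Since $\mathcal D\le4$, estimate (3.11) now follows from (3.12). In view of (3.6), the proof is complete. ∎

To express sharpness, define for $w_0\in[0,1]$ the best constant
$$
K(w_0)=\sup\big\{N\,\mathrm{err}_N(t):\ N\ge1,\ 0\le t\le T,\ \mathrm{Var}(\rho_0)\ge w_0\big\}.
$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1 there are $c,C>0$, depending only on $\ell$ and $M$, such that for all $d\ge2$ and $w_0\in[0,1]$,*

$$
c\min\{e^{\kappa T/2},1/w_0\}\le1+K(w_0)\le C\min\{e^{\kappa T/2},1/w_0\},
$$

*where $1/0=\infty$.*

*Proof.* The upper bound is Theorem 3.1. The lower bound is trivial if $\kappa T<12M$. Otherwise Assumption 2.2 holds. Set $\varepsilon=\max\{w_0,e^{-\Lambda T}\}$, so that the minimum in the statement is at most $e^{3M}/\varepsilon$. If $\varepsilon>c_*$, the bound is again trivial. If $\varepsilon\le c_*$, Theorem 2.1 with $t=T$ and $N=\lfloor c_*/\varepsilon\rfloor$ gives $K(w_0)\ge c_*^2/(2\varepsilon)$. ∎

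**Remark 3.1.** The parameters may vary with $d$, as long as $\ell$ and $M$ remain bounded. The worst-case constant $K(0)$ is then bounded in $d$ if and only if $\sigma^2dT=O(1)$. It is polynomially bounded if and only if $\sigma^2dT=O(\log d)$.

## 4 Failure of uniformity in time

Under Assumption 2.2, Theorem 2.1 already forces the constant in (1.3) to grow exponentially in $T$. We now turn to weak noise.

**Assumption 4.1.** The parameters satisfy $0<\kappa<2\lambda$.

In this section constants may depend on $\Gamma,\mathcal E,\alpha,\lambda,\sigma$. We first show that finite systems always reach consensus. We treat two Markov processes $Y$ together, each with a function $U$ on its compact state space:

(A) $Y=(V^1,\dots,V^N)$ solves (1.1), with $N$ fixed, and $U=\mathrm{Var}(\rho^N)$.

(B) $Y=(X,z)$, where $z\in\Gamma$ is constant, $X$ solves the one-particle equation with consensus point frozen at $z$, and $U=|X-z|^2$.

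**Lemma 4.1.** *Under Assumptions 2.1 and 4.1, in both cases there is a function $\beta(t)\to0$ as $t\to\infty$ such that $\mathbb E_yU(Y_t)\le\beta(t)U(y)$ for every initial state $y$. In case (A), $\beta$ may depend on $N$.*

*Proof.* • *Step 1: Local stability.* In case (A), sum (2.1) over all pairs of particles. By Lemma 2.1(b), $\frac1N\sum_i|V^i-m^N|^2=U+O(U^2)$, so the drift of $U$ is
$$\big(\kappa(1-N^{-1})-2\lambda\big)U+O(U^{3/2}).$$
In case (B), (2.1) with the second particle and the consensus point both at $z$ gives the drift $(\kappa-2\lambda)U+O(U^{3/2})$. Hence there are $u_0,c>0$ such that, with $\tau=\inf\{t\ge0:U(Y_t)\ge u_0\}$,

$$
e^{c(t\wedge\tau)}U(Y_{t\wedge\tau})\quad\text{is a supermartingale.} \tag{4.1}
$$

• *Step 2: Consensus is accessible.* Fix $\delta>0$. Let $\tau_\delta=\inf\{t\ge0:U(Y_t)<\delta\}$ and
$$\mathcal Z=\{y:\mathbb P_y(\tau_\delta<\infty)=0\}.$$
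The coefficients are Lipschitz, so the law of the path depends continuously on $y$. Thus $y\mapsto\mathbb P_y(\tau_\delta<k)$ is lower semicontinuous for each $k$, and $\mathcal Z$ is compact. We have $U\ge\delta$ on $\mathcal Z$. By the Markov property, $\mathbb P_y(Y_t\in\mathcal Z)=1$ for $y\in\mathcal Z$. We claim that $\mathcal Z$ is empty.

Suppose not. Let $B$ be a Euclidean ball of radius $\sqrt\delta/2$ centered on $\Gamma$. Choose a smooth $f:\Gamma\to\mathbb R$ whose critical points all lie in $B$. To obtain one, take a Morse function and move its finitely many critical points into $B$ by a diffeomorphism of the connected manifold $\Gamma$.

In case (A), let $y=(x_1,\dots,x_N)$ maximize $F=\sum_if(x_i)$ over $\mathcal Z$, and let $m$ be its consensus point. As $t\downarrow0$, the variable $(F(Y_t)-F(y))/\sqrt t$ converges in law to a centered Gaussian with variance
$$\sigma^2\sum_i|x_i-m|^2|\nabla_\Gamma f(x_i)|^2 .$$
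Since $F(Y_t)\le F(y)$ almost surely, this variance is zero. So each $x_i$ lies in $B$ or equals $m$. If all of them equal $m$, then $U(y)=0$. Otherwise $m$ is a convex combination of those $x_i$ that differ from $m$. Then all the points lie in $B$, and $U(y)\le\delta/4$. Both alternatives contradict $U(y)\ge\delta$.

In case (B), pick $z$ for which $\{x:(x,z)\in\mathcal Z\}$ is nonempty, center $B$ at $z$, and maximize $f$ over this set. The same argument puts the maximizer in $B$, which is again a contradiction.

Thus $\mathcal Z=\emptyset$. By compactness there is an integer $k$ with $\mathbb P_y(\tau_\delta<k)>1/k$ for all $y$. The Markov property gives $\sup_y\mathbb P_y(\tau_\delta>t)\to0$.

• *Step 3: Conclusion.* If $U(y)\le\delta$, then (4.1) gives $\mathbb E_yU(Y_s)\le\delta(1+\|U\|_\infty/u_0)$ for all $s$. Since $\delta$ is arbitrary, Step 2 and the strong Markov property imply
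$$g(t):=\sup_y\sup_{s\ge t}\mathbb E_yU(Y_s)\to0 .$$
Now distinguish the events $\{\tau>t\}$, $\{\tau\le t/2\}$ and $\{t/2<\tau\le t\}$. By (4.1) and the strong Markov property,
$$
\mathbb E_yU(Y_t)\le U(y)\Big(e^{-ct}+\frac{g(t/2)}{u_0}+\frac{\|U\|_\infty}{u_0}e^{-ct/2}\Big).\qquad∎
$$

Next we show that consensus is locally stable for the mean-field equation.

**Lemma 4.2.** *Under Assumptions 2.1 and 4.1 there are $\delta_0,C_0>0$ such that every mean-field solution with $w(0)\le\delta_0$ satisfies*
$$w(t)+|b_t-b_0|\le C_0\,w(0)\qquad\text{for all }t\ge0 .$$

*Proof.* Let $X,X'$ be independent with law $\rho_t$. Then
$$\mathbb E|\nu(X)\cdot(X-b_t)|\le\mathbb E|\nu(X)\cdot(X-X')|\le w(t).$$
We also have
$$
P(X)(X-m_t)=(X-b_t)-\nu(X)\,\nu(X)\cdot(X-b_t)+P(X)(b_t-m_t).
$$
Taking expectations in the mean-field equation and using Lemma 2.1(b), we obtain $|b_t'|\le Cw(t)$.

Let $z\in\Gamma$ be a point nearest to $b_0$. Then $|b_0-z|^2\le w(0)$, so $\mathbb E|\overline V{}^1_0-z|^2\le2w(0)$. Since $b_0-z$ is normal to $\Gamma$ at $z$,
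$$
|b_0-z|=|\mathbb E\,\nu(z)\cdot(\overline V{}^1_0-z)|\le w(0).
$$

Fix $t_0>0$ with $\beta(t_0)\le1/16$ in case (B) of Lemma 4.1. By (2.3), Lemma 2.1(b) and the preceding bounds,

$$
w(t)+|b_t-b_0|+|m_t-z|\le Cw(0),\qquad0\le t\le t_0. \tag{4.2}
$$

Let $X_t$ have its consensus point frozen at $z$, with initial value $\overline V{}^1_0$ and Brownian motion $B^1$. The coefficients are Lipschitz in the position and in the consensus point. Hence (4.2) and Gronwall's inequality give $\mathbb E|\overline V{}^1_{t_0}-X_{t_0}|^2\le Cw(0)^2$. Therefore
$$
w(t_0)\le2\,\mathbb E|X_{t_0}-z|^2+Cw(0)^2\le\tfrac14w(0)+Cw(0)^2\le\tfrac12w(0)
$$
if $\delta_0$ is small. Iterating gives $w(kt_0)\le2^{-k}w(0)$. The claim follows by applying (4.2) on each interval $[kt_0,(k+1)t_0]$ and summing. ∎

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, and let $r_\Gamma\ge1$ be the radius of a largest ball enclosed by $\Gamma$.*

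1. *For every $N\ge2$,*
$$\liminf_{t\to\infty}\ \sup_{\rho_0}\ \mathrm{err}_N(t)\ge(1-N^{-1})\,r_\Gamma^2 .$$
2. *There are $\delta>0$ and an initial law $\rho_0$ with a smooth positive density, both independent of $N$, such that $\mathrm{Var}(\rho_t)\ge\delta$ for all $t\ge0$, while for every $N\ge2$*
$$\lim_{t\to\infty}\mathbb E\,\mathrm{Var}(\rho^N_t)=0,\qquad\liminf_{t\to\infty}\mathrm{err}_N(t)\ge\delta/2 .$$

*Proof.* We have $\mathrm{Var}(\overline\rho{}^N_t)^{1/2}\le\mathrm{Var}(\rho^N_t)^{1/2}+\mathcal D_t^{1/2}$, with $\overline\rho{}^N$ and $\mathcal D$ defined as in Section 3. Moreover, $\mathbb E\,\mathrm{Var}(\overline\rho{}^N_t)=(1-N^{-1})w(t)$. Case (A) of Lemma 4.1 gives $\mathbb E\,\mathrm{Var}(\rho^N_t)\le R^2\beta(t)$. By Minkowski's inequality, for every $\rho_0$,

$$
\mathrm{err}_N(t)^{1/2}\ge\big((1-N^{-1})w(t)\big)^{1/2}-R\,\beta(t)^{1/2}. \tag{4.3}
$$

It remains to find mean-field solutions whose variance stays large.

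For $x\in\Gamma$, let $\mu_x\in\mathcal P(\Gamma)$ have density proportional to $e^{-|v-x|^2/\varepsilon}$. As $\varepsilon\downarrow0$, we have $\int|v-x|^2d\mu_x\to0$ uniformly in $x$. Let $\mu_{\rm u}$ be the uniform distribution on $\Gamma$, and consider the compact family of smooth positive densities
$$
\rho_0^{x,s}=(1-s)\mu_x+s\mu_{\rm u},\qquad(x,s)\in\Gamma\times[0,1].
$$
Let $H_t(x,s)$ be the mean at time $t$ of the mean-field solution issued from $\rho_0^{x,s}$. For each $t$ this map is continuous, by the continuous dependence noted in Remark 2.1. By Lemma 4.2, we can fix $\varepsilon$ so small that
$$|H_t(x,0)-x|<1\qquad\text{for all }x\in\Gamma,\ t\ge0 .$$

Let $o$ be the center of a largest enclosed ball. We claim that, for every $t$, the map $H_t$ takes the value $o$. The segment from $x$ to $H_t(x,0)$ avoids $o$, and $H_t(\cdot,1)$ is constant. If $H_t$ omitted $o$, the inclusion $\Gamma\to\mathbb R^d\setminus\{o\}$ would thus be homotopic to a constant. This is impossible, because a closed connected hypersurface has odd winding number around each enclosed point [17, Chapter 2, §5].

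Choose $(x_t,s_t)$ with $H_t(x_t,s_t)=o$. The corresponding solution has $w(t)\ge\mathrm{dist}(o,\Gamma)^2=r_\Gamma^2$. Together with (4.3), this proves the first assertion.

Now take $\delta\in(0,\delta_0]$ with $C_0\delta<1$. The same solution satisfies $w(u)>\delta$ for all $u\le t$, since otherwise Lemma 4.2, applied from time $u$, would give $w(t)<1$. Let $(x,s)$ be an accumulation point of $(x_t,s_t)$ as $t\to\infty$. By continuous dependence, the solution issued from $\rho_0^{x,s}$ has $w(u)\ge\delta$ for all $u\ge0$. The second assertion follows from (4.3). ∎

## 5 Conclusions

The rate $N^{-1}$ in (1.3) does not depend on the dimension, but the number of particles needed for a given accuracy can. At fixed parameters and for uniformly Lipschitz costs, the worst-case number is at least of order $e^{\sigma^2dT/2}$ on all hypersurfaces with controlled reach and diameter. On the sphere this order is exact, and the constant can be large only for data of small variance. When $\sigma^2(d-1)<2\lambda$, the topology of a closed hypersurface rules out a mean-field limit that is uniform in time for all initial data.

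Three questions are left open. We have not determined the exact exponent on hypersurfaces other than the sphere, nor the optimal dependence on $\alpha$. We have also not treated uniformity in time for parameters that satisfy neither Assumption 2.2 nor Assumption 4.1.

## 6 Appendix

*Proof of Lemma 2.1.* We may use the normalized weight $\omega=e^{-\alpha(\mathcal E-\min_\Gamma\mathcal E)}$ in (1.2). It is $\ell$-Lipschitz on $\Gamma$ and takes values in $[e^{-\ell R},1]$.

(a) The map $\psi(v)=\omega(v)(v-m(\mu'))$ is $(1+\ell R)$-Lipschitz on $\Gamma$, and $\mathbb E\psi(Y)=0$. The claim follows from
$$m(\mu)-m(\mu')=\frac{\mathbb E[\psi(X)-\psi(Y)]}{\mathbb E\omega(X)} .$$

(b) We have $(m-b)(\mu)=\mathrm{Cov}(\omega(X),X)/\mathbb E\omega(X)$. The variance of $\omega(X)$ is at most $\ell^2\mathrm{Var}(\mu)$, so $|\mathrm{Cov}(\omega(X),X)|\le\ell\,\mathrm{Var}(\mu)$. The second bound follows from $\mathbb E|X-m(\mu)|^2=\mathrm{Var}(\mu)+|(m-b)(\mu)|^2$ and $\mathrm{Var}(\mu)\le R^2$.

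(c) The difference of the two covariances equals
$$\mathrm{Cov}(\omega(X)-\omega(Y),X)+\mathrm{Cov}(\omega(Y),X-Y).$$
Its norm is at most $\ell\,(\mathrm{Var}(\mu)^{1/2}+\mathrm{Var}(\mu')^{1/2})(\mathbb E|X-Y|^2)^{1/2}$. Changing the denominator from $\mathbb E\omega(X)$ to $\mathbb E\omega(Y)$ costs at most $C\,\mathrm{Var}(\mu')\,\mathbb E|X-Y|$, and $\mathrm{Var}(\mu')\le R\,\mathrm{Var}(\mu')^{1/2}$.

(d) We have
$$m(\mu^N)-m(\mu)=\frac{\sum_i\omega(X_i)(X_i-m(\mu))}{\sum_i\omega(X_i)} .$$
The denominator is at least $Ne^{-\ell R}$. The numerator is a sum of centered i.i.d. vectors, whose second moments are at most $C\,\mathrm{Var}(\mu)$ by (b). ∎
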